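\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{url}

\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Passed}{\mathsf{Passed}}
\newcommand{\Waiting}{\mathsf{Waiting}}
\newcommand{\Depend}{\mathsf{Depend}}
\newcommand{\AM}{\mathsf{AntiMaybe}}
\newcommand{\AL}{\mathsf{AntiLosing}}
\newcommand{\Test}{\mathsf{Losing}^{*}}
\newcommand{\dc}{{\downarrow}}
\newcommand{\uc}{{\uparrow}}
\newcommand{\maxac}[1]{\lceil #1\rceil}
\newcommand{\minac}[1]{\lfloor #1\rfloor}
\newcommand{\wbs}{\unrhd}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\step}[1]{\textnormal{\textsc{#1}}}

\title{A Short Correctness Proof for the On-the-Fly Synthesis of
  Succinct Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
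\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
  Geeraerts, Goossens and Stainer proposed an antichain version of the
  OTFUR algorithm for finite safety games equipped with a turn-based
  alternating simulation. Their main theorem states that it terminates,
  and either reports correctly that the game is lost or yields a winning
  strategy stored on an antichain. Their proof uses an induction on
  attractors and five loop invariants. We give a short, self-contained
  proof, which rests on (1) a single closure property of alternating
  simulations and (2) a look at the last time an edge is processed. The
  pseudo-code of the arXiv version needs two one-line corrections,
  without which the statement is false. We prove the theorem for the
  corrected algorithm, for the same games and simulations and for every
  exploration order.
\end{abstract}

\section{Introduction}

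In a safety game, two players $A$ and $B$ push a token along the edges of
a finite graph, and $A$ tries to keep it away from a set of bad states. A
winning strategy for $A$ is a controller that is safe in every
environment. The graphs that arise in synthesis are often too large to be
built, and their strategies too large to be tabulated. They do, however,
often carry a partial order $\wbs$, where $u\wbs v$ means that $u$ is at
least as dangerous for $A$ as $v$. One can then hope to explore, and to
store, only the most dangerous states.

Geeraerts, Goossens and Stainer~\cite{GGS14} realise this idea when
$\wbs$ is a \emph{turn-based alternating simulation}, a notion derived
from~\cite{AHKV98}. They start from the OTFUR algorithm of Cassez
\textit{et al.}~\cite{CDFLL05}, which descends from that of Liu and
Smolka~\cite{LS98}, and from the antichain optimisations of Filiot, Jin
and Raskin~\cite{FJR11}. To these they add a rule that \emph{postpones}
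an edge when one of its ends lies below a state $u$ that is still
believed to be winning. The edge is taken up again if $u$ turns out to be
losing. Their main result~\cite[Theorem~3]{GGS14} is that the algorithm
solves the game and that, when $A$ wins, it yields a winning strategy
that needs to be stored on an antichain only.

In this paper we give a simpler proof of that theorem. The original proof
establishes the downward closure of the winning region by induction on
attractors, and a criterion for succinct strategies by induction on
plays. It then maintains five loop invariants. Most of its length goes
into three of them, which describe where each edge or state may be after
each iteration and require nested case analyses.

Our proof does not describe the edges that are pending in the middle of a
run. We fix a state $v$ of the \emph{final} antichain and an edge from
$v$ whose target is not covered by that antichain, and we consider the
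\emph{last} time this edge is processed. It cannot be postponed then,
because it would come back. So its target has been found losing and $v$
is re-evaluated, and the fact that $v$ survives is what the strategy
needs. This argument is given in Section~\ref{sec:algo}. The only
property of the simulation that it has to be combined with is a closure
lemma, proved in Section~\ref{sec:stable}, which accounts for both the
positive and the negative answers.

One caveat is necessary. Taken literally, the pseudo-code
of~\cite{GGS14} does not satisfy the theorem. It discards an edge whose
target \emph{belongs} to the current antichain, and it never tests
whether the initial state is bad. For instance, every play of the game in
Fig.~\ref{fig:example} is lost, yet a breadth-first run of the printed
code declares $A$ the winner. Each defect is repaired by changing one
line, and our theorem concerns the repaired algorithm, with all three
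optimisations of~\cite{GGS14} in place. Our comparisons and line numbers
refer to the arXiv version~\cite{GGS14}. We have not checked the listings
or the proofs of the later conference and journal
versions~\cite{GGS14rp,GGNS18}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  sa/.style={draw,circle,minimum size=7mm},
  sb/.style={draw,rectangle,minimum size=7mm}]
  \node[sa] (I) at (0,0) {$I$};
  \node[sb] (a) at (1.8,.6) {$a$};
  \node[sb] (b) at (1.8,-.6) {$b$};
  \node[sa] (c) at (3.6,0) {$c$};
  \node[sb,fill=gray!50] (z) at (5.4,0) {$z$};
  \draw[->] (-.9,0) -- (I);
  \draw[->] (I) -- (a); \draw[->] (I) -- (b);
  \draw[->] (a) -- (c); \draw[->] (b) -- (c);
  \draw[->] (c) -- (z);
\end{tikzpicture}
\caption{A game that $A$ loses. Circles belong to $A$, squares to $B$,
  and $\Bad=\{z\}$.}\label{fig:example}
\end{figure}

Several ingredients are not new. The termination argument is that
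of~\cite{GGS14}, and our Proposition~\ref{prop:extract} is a variant of
their Proposition~1. The closure lemma is an instance of \emph{coinduction
up to} a preorder; see Bonchi and Pous~\cite{BP13} for the link with
antichains, and Baldan, K\"onig and Padoan~\cite{BKP20} for up-to
techniques in local fixed-point algorithms. Subsumption has also been
proved correct for other worklist algorithms, by Wimmer and
Lammich~\cite{WL} for reachability and by Jensen \textit{et
al.}~\cite{JLLS25} for dependency graphs. Looking at the last time an
item is processed is a folklore device. Our contribution is to show that
here it replaces the invariants on postponed edges. The proof uses no
result from any of these works.

\section{Preliminaries}

The definitions of games, simulations and strategies are those
of~\cite{GGS14}.

\paragraph{Safety games and strategies} A \emph{finite turn-based safety
game} is a tuple $G=(V_A,V_B,E,I,\Bad)$. The finite set of states
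$V=V_A\uplus V_B$ is divided into $A$-states and $B$-states,
$E\subseteq(V_A\times V_B)\cup(V_B\times V_A)$ is the set of edges,
$I\in V_A$ is the initial state, and $\Bad\subseteq V$. We write
$\Succ(v)$ for the set of successors of $v$. A \emph{strategy} is a map
$\sigma$ that selects a successor $\sigma(v)$ of every $A$-state $v$. As
this definition presupposes, every $A$-state is assumed to have a
successor; a $B$-state may have none. Let $\Reach(\sigma)$ be the least
set that contains $I$, contains $\sigma(v)$ for each of its $A$-states
$v$, and contains all successors of each of its $B$-states. The strategy
$\sigma$ is \emph{winning} if $\Reach(\sigma)\cap\Bad=\emptyset$.

\paragraph{Closures and antichains} Let $\wbs$ be a partial order on $V$.
When $u\wbs v$, we say that $u$ is \emph{above} $v$ and that $v$ is
\emph{below} $u$, and we write $u\rhd v$ if moreover $u\neq v$. For
$X\subseteq V$, the sets $\dc X$ and $\uc X$ consist of the states that
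are respectively below and above some element of $X$. The antichains of
maximal and of minimal elements of $X$ are written $\maxac{X}$ and
$\minac{X}$. Since $V$ is finite, $\dc\maxac{X}=\dc X$ and
$\uc\minac{X}=\uc X$.

\paragraph{Turn-based alternating simulations} A partial order $\wbs$
that relates only states of the same player is a \emph{tba-simulation}
if, whenever $u\wbs v$ and $u\notin\Bad$:
\begin{enumerate}
\item[(i)] if $u\in V_A$, every successor of $u$ is above some successor
  of $v$;
\item[(ii)] if $u\in V_B$, every successor of $v$ is below some successor
  of $u$;
\item[(iii)] $v\notin\Bad$.
\end{enumerate}
Condition (iii) says that $\uc\Bad=\Bad$. From now on, we fix a game $G$
and a tba-simulation $\wbs$ for it.

\paragraph{Succinct strategies} A \emph{$\star$-strategy} $\hs$ selects a
successor of each state in a set $\Supp(\hs)\subseteq V_A$, its
\emph{support}, and takes the value $\star$ on the other $A$-states. A
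\emph{$\wbs$-concretisation} of $\hs$ is a strategy $\tau$ that agrees
with $\hs$ on the support and such that, for every $v\in\dc\Supp(\hs)$,
some $u\in\Supp(\hs)$ satisfies $u\wbs v$ and $\hs(u)\wbs\tau(v)$. We
call $\hs$ \emph{$\wbs$-winning} if each of its $\wbs$-concretisations is
winning.

\section{Structured games and stable sets}\label{sec:stable}

\paragraph{Stable sets} Call a set $X\subseteq V$ \emph{stable} if it
contains no bad state, each of its $A$-states has some successor in
$\dc X$, and each of its $B$-states has all its successors in $\dc X$.
For example, $\Reach(\sigma)$ is stable when $\sigma$ is winning.

\begin{lemma}\label{lem:closure}
  If $X$ is stable, then so is $\dc X$.
\end{lemma}
\begin{proof}
  Let $u\in X$ and $u\wbs v$. As $u\notin\Bad$, conditions (i)--(iii)
  apply, and $v\notin\Bad$. If $u\in V_A$, then $u$ has a successor in
  $\dc X$, and by (i) a successor of $v$ lies below it. If $u\in V_B$,
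  then by (ii) $\Succ(v)\subseteq\dc\Succ(u)\subseteq\dc X$. \qed
\end{proof}

\paragraph{From stable sets to $\star$-strategies} To stay below a stable
set, $A$ only needs to know how to play from its maximal elements.

\begin{proposition}\label{prop:extract}
  Let $X$ be stable, with $I\in\dc X$. Every $\star$-strategy $\hs$ that
  has support $\maxac{X}\cap V_A$ and maps it into $\dc X$ is
  $\wbs$-winning.
\end{proposition}
\begin{proof}
  Let $\tau$ be a $\wbs$-concretisation of $\hs$. Each $A$-state
  $v\in\dc X$ is in $\dc\Supp(\hs)$, so $\tau(v)$ is below some
  $\hs(u)\in\dc X$. By Lemma~\ref{lem:closure}, the moves of $B$ do not
  leave $\dc X$ either, and $\dc X$ contains no bad state. Hence
  $\Reach(\sigma)\subseteq\dc X$ for $\sigma=\tau$, and $\tau$ is
  winning. \qed
\end{proof}

Taking $X=\Reach(\sigma)$ shows that a winning strategy $\sigma$ can be
restricted to its maximal reachable $A$-states, which is Theorem~2
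of~\cite{GGS14}.

\section{On-the-fly computation of succinct strategies}\label{sec:algo}

\paragraph{The optimised OTFUR algorithm} The algorithm follows only the
edges to the minimal successors of an $A$-state and to the maximal
successors of a $B$-state. We therefore put
\[
  \Out(v)=
  \begin{cases}
    \{v\}\times\minac{\Succ(v)} & \text{if } v\in V_A,\\
    \{v\}\times\maxac{\Succ(v)} & \text{if } v\in V_B.
  \end{cases}
\]
It keeps the states met so far in $\Passed$ and the edges to be processed
in $\Waiting$. The antichain $\AL$ represents the states known to be
losing, and the antichain $\AM$ those presumed winning. The set
$\Depend[u]$ holds the edges to be processed again if $u$ is found
losing. The test $\Test(v)$ succeeds if $v\in V_A$ and every edge of
$\Out(v)$ ends in $\uc\AL$, or if $v\in V_B$ and some edge of $\Out(v)$
does.

Algorithm~\ref{algo} is Algorithm~1 of~\cite{GGS14}, with its nested
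conditionals written as six named cases (Appendix~\ref{app} gives the
correspondence) and with two corrections:
\begin{description}
\item[(C1)] In case \step{target}, the edge is always stored. The printed
  code stores it only if $v'\notin\AM$.
\item[(C2)] Initially, $\AL$ is $\{I\}\cap\Bad$. In the printed code it
  is empty.
\end{description}

\begin{algorithm}[t]
  \DontPrintSemicolon
  \caption{The optimised OTFUR algorithm of~\cite{GGS14}, with (C1) and
    (C2)}\label{algo}
  $\Passed:=\{I\}$;\quad $\Depend[I]:=\emptyset$;\quad
  $\Waiting:=\Out(I)$\;
  $\AM:=\{I\}$;\quad $\AL:=\{I\}\cap\Bad$\;
  \While{$\Waiting\neq\emptyset$ and $I\notin\uc\AL$}{
    pop any edge $e=(v,v')$ from $\Waiting$\;
    \uIf(\tcp*[f]{\step{skip}}){$v\in\uc\AL$}{
      do nothing\;
    }
    \uElseIf(\tcp*[f]{\step{source}}){$v\in(\dc\AM)\setminus\AM$}{
      choose $u\in\AM$ with $u\rhd v$, and add $e$ to $\Depend[u]$\;
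    }
    \uElseIf(\tcp*[f]{\step{target}}){$v'\in\dc\AM$}{
      choose $u\in\AM$ with $u\wbs v'$, and add $e$ to $\Depend[u]$\;
    }
    \uElseIf(\tcp*[f]{\step{reject}}){$v'\notin\Passed$ and
      $v'\in\Bad\cup\uc\AL$}{
      add $v'$ to $\Passed$\;
      $\AL:=\minac{\AL\cup\{v'\}}$\;
      $\Waiting:=\Waiting\cup\{e\}$\;
    }
    \uElseIf(\tcp*[f]{\step{expand}}){$v'\notin\Passed$}{
      add $v'$ to $\Passed$;\quad $\Depend[v']:=\{e\}$\;
      $\AM:=\maxac{\AM\cup\{v'\}}$\;
      $\Waiting:=\Waiting\cup\Out(v')$\;
    }
    \Else(\tcp*[f]{\step{evaluate}}){
      \If{$\Test(v)$}{
        $\AL:=\minac{\AL\cup\{v\}}$\;
        $\AM:=\maxac{\Passed\setminus\uc\AL}$\;
        $\Waiting:=\Waiting\cup\Depend[v]$\;
      }
    }
  }
  \KwRet{$I\notin\uc\AL$}\;
\end{algorithm}

After a positive answer, the $\star$-strategy $\hs_G$ is read off the
final antichain. Its support is $\AM\cap V_A$, and it maps each state of
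the support to an arbitrary successor in $\dc\AM$.

\paragraph{Correctness} The following is Theorem~3 of~\cite{GGS14}, for
the corrected listing.

\begin{theorem}\label{thm:main}
  Let $G$ be a finite turn-based safety game with a tba-simulation
  $\wbs$. Algorithm~\ref{algo} terminates on $G$, however its choices are
  made. If it ends with $I\in\uc\AL$, then $A$ has no winning strategy.
  Otherwise, $\hs_G$ is well defined and $\wbs$-winning.
\end{theorem}

Write $L$ for the current value of $\uc\AL$, and call a state \emph{live}
if it is in $\Passed\setminus L$. Three facts can be read directly from
the listing. The sets $\Passed$ and $L$ only grow. Once $u$ is passed,
$\Depend[u]$ only grows. Finally, the source of a popped edge is passed,
because an edge first enters $\Waiting$ when its source enters $\Passed$.

\begin{proposition}[Termination]\label{prop:term}
  Every run of Algorithm~\ref{algo} is finite.
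\end{proposition}
\begin{proof}
  An iteration that adds edges to $\Waiting$ enlarges $\Passed$ or $L$,
  so there are at most $2|V|$ such iterations. Every other iteration
  shrinks $\Waiting$. \qed
\end{proof}

For soundness, we first record how the live states evolve.

\begin{lemma}\label{lem:live}
  Suppose that $I\notin\Bad$.
  \begin{enumerate}
  \item[(a)] Between iterations, no live state is bad, and $\AM$ is the
    set of maximal live states.
  \item[(b)] An iteration in which a state $u$ ceases to be live adds
    $\Depend[u]$ to $\Waiting$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Initially, $I$ is the only live state and (a) holds. Three cases modify
  $\Passed$, $L$ or $\AM$. Case \step{reject} leaves the live states
  unchanged, since $v'$ ends up in $L$ and every state that is new in $L$
  is bad, by (iii). Case \step{expand} makes the non-bad state $v'$ live,
  and updates the maximal elements accordingly. In case \step{evaluate},
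  $v$ is live because \step{skip} does not apply, and is a maximal live
  state because \step{source} does not apply. So, if the test succeeds,
  $v$ is the only live state to enter $L$. Then $\AM$ is recomputed and
  $\Depend[v]$ is added to $\Waiting$. \qed
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:last}
  If a run ends with $I\notin L$, then the final value $M$ of $\AM$ is
  stable.
\end{lemma}
\begin{proof}
  The run ends with $\Waiting=\emptyset$, and $I\notin\Bad$ by (C2), so
  Lemma~\ref{lem:live} applies. Fix $v\in M$. It is live at the end, so
  it is not bad and is never in $L$. In particular, $\Out(v)$ was added
  to $\Waiting$ when $v$ was passed. We claim:
  \begin{quote}
    \emph{If $e=(v,v')\in\Out(v)$ and $v'\notin\dc M$, then the last
      iteration that pops $e$ starts with $v'\in L$ and runs the test
      $\Test(v)$.}
  \end{quote}
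  After that pop, $e$ never returns to $\Waiting$. This excludes
  \step{reject}, and $v\notin L$ excludes \step{skip}. Each of
  \step{source}, \step{target} and \step{expand} stores $e$ in
  $\Depend[u]$ for a live state $u$ such that $u\rhd v$ or $u\wbs v'$.
  Since $e$ never returns, $u$ would still be live at the end, by
  Lemma~\ref{lem:live}(b). But at the end no live state is strictly above
  $v\in M$, and none is above $v'\notin\dc M$. So the case is
  \step{evaluate}. There, $v'$ is passed and lies outside the current
  $\dc\AM$, so it is not live and belongs to $L$. This proves the claim.

  Suppose that $v\in V_B$ has a successor outside $\dc M$. Then it has a
  maximal successor $v'$ outside $\dc M$, and by the claim the test
  succeeds at the last pop of $(v,v')$. Suppose that $v\in V_A$ has no
  successor in $\dc M$. Then the claim applies to every edge of the
  non-empty set $\Out(v)$. In the last iteration that pops any of these
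  edges, all their targets are therefore in $L$, and the test is run and
  succeeds. In both cases $v$ enters $L$, a contradiction. \qed
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
  If a run ends with $I\notin L$, then $\hs_G$ is well defined and
  $\wbs$-winning. If it ends with $I\in L$, then $A$ has no winning
  strategy.
\end{proposition}
\begin{proof}
  In the first case, the final antichain $M$ is stable by
  Lemma~\ref{lem:last}, so $\hs_G$ is well defined. As $I$ is live,
  $I\in\dc M$, and Proposition~\ref{prop:extract} applies with $X=M$.

  For the second statement, let $\sigma$ be a winning strategy. The
  downward-closed set $Y=\dc\Reach(\sigma)$ contains $I$, and is stable
  by Lemma~\ref{lem:closure}. We show that $L$ never meets $Y$. Otherwise
  some state of $Y$ is inserted in $\AL$, since $Y$ is downward closed.
  Let $y$ be the first one. Just before its insertion,
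  $L\cap Y=\emptyset$. Thus $y$ is neither bad nor already in $L$, and it
  is inserted because $\Test(y)$ succeeds. But if $y\in V_A$, it has a
  successor in $Y$, hence a minimal successor in $Y$; and if $y\in V_B$,
  all its successors are in $Y$. In both cases the test fails, a
  contradiction. \qed
\end{proof}

Propositions~\ref{prop:term} and~\ref{prop:sound} prove
Theorem~\ref{thm:main}.

\paragraph{Why the corrections are needed} Take the game of
Fig.~\ref{fig:example}, with equality as the tba-simulation, and run the
algorithm without (C1), using a first-in first-out queue.
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}l@{\quad}l}
  iteration & edge & case & effect\\\hline
  1 & $(I,a)$ & \step{expand} & $\Depend[a]=\{(I,a)\}$, and $(a,c)$ is queued\\
  2 & $(I,b)$ & \step{expand} & $\Depend[b]=\{(I,b)\}$, and $(b,c)$ is queued\\
  3 & $(a,c)$ & \step{expand} & $\Depend[c]=\{(a,c)\}$, and $(c,z)$ is queued\\
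  4 & $(b,c)$ & \step{target} & the edge is discarded, as $c\in\AM$\\
  5 & $(c,z)$ & \step{reject} & $z$ enters $L$, and $(c,z)$ is queued\\
  6 & $(c,z)$ & \step{evaluate} & $c$ enters $L$, and $(a,c)$ is queued\\
  7 & $(a,c)$ & \step{evaluate} & $a$ enters $L$, and $(I,a)$ is queued\\
  8 & $(I,a)$ & \step{evaluate} & the test fails, as $b\notin L$
\end{tabular}
\end{center}
The run ends with $\AM=\{I,b\}$ and a positive answer, although $A$ has
no winning strategy. The invariant $\mathsf{Inv}^3$
of~\cite[Lemma~2]{GGS14} fails for the edge $(b,c)$ after iteration~6.
The original OTFUR algorithm does record this dependency, and so does the
informal description of postponement in~\cite{GGS14}; (C1) brings the
listing into line with both.

Without (C2), the game with a single edge $(I,a)$ and $\Bad=\{I\}$
receives a positive answer. The corrections matter for positive answers
only: our arguments for termination and for negative answers use neither
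of them.

\appendix

\section{Correspondence with the original listing}\label{app}

The cases of Algorithm~\ref{algo} match the lines
of~\cite[Algorithm~1]{GGS14} as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
  part of Algorithm~\ref{algo} & lines in~\cite{GGS14}\\\hline
  initialisation & 1--3, where (C2) changes line 2\\
  \step{skip} & 6\\
  \step{source} & 7--9\\
  \step{target} & 11--14, where (C1) removes the test of line 12\\
  \step{reject} & 16--21 and 29--30\\
  \step{expand} & 16--19 and 22--28\\
  \step{evaluate} & 31--36
\end{tabular}
\end{center}
Case \step{reject} merges two branches. This changes nothing, because
$\minac{\AL\cup\{v'\}}=\AL$ when $v'\in\uc\AL$.

Lines 25--28 contain misprints: the test is on $v$ instead of $v'$, and
the bound variable is written $v'$ instead of $v''$. We read these lines
as the accompanying text prescribes, with minimal successors for
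$A$-states and maximal successors for $B$-states.

Line 38 is omitted. It refers to an array $\mathsf{Losing}$ that the
algorithm does not maintain, and it can only add $e$ to $\Depend[v']$ in
case \step{evaluate}. In that case $v'\in L$, by
Lemma~\ref{lem:live}(a), so $\Depend[v']$ is never added to $\Waiting$
again. The line thus has no effect, however its test is interpreted.

\end{document}
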